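\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Wn}{\widehat W_n}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\interior}{\operatorname{int}}

\title{An elementary proof of asymptotic normality for the GELc estimator
in GLMs with an interval-censored covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{\large Abstract}\\
When a covariate of a generalized linear model is recorded only as an
interval, its distribution enters the likelihood as an infinite-dimensional
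nuisance parameter. Toloba, Langohr and G\'omez Melis estimate this
distribution by an augmented Turnbull estimator. Their main theorem states
that the resulting regression estimator, GELc, is consistent and
asymptotically normal, with the covariance it would have if the distribution
were known. We give an elementary proof. We show that their uniform
convergence hypothesis forces any two observed intervals to be equal or
disjoint. The estimated distribution then cancels from the score, so GELc is
a parametric maximum likelihood estimator at every sample size. No empirical
process theory or functional differentiation is involved, and the original
rate, entropy and Jacobian rank conditions are not needed. The proof also
delimits the scope of the theorem, and an example shows that the covariance
formula can fail when intervals overlap.

\section{Introduction}

A covariate is interval-censored if the data provide a pair of bounds in
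place of its value. Typical cases are an exposure that began between two
clinic visits and a concentration that falls below the quantification limit
of an assay. The regression likelihood must then average over the values
compatible with the bounds, and so it involves the unknown distribution $W$
of the covariate.

For a sample of intervals alone, \citet{turnbull} estimated $W$ through
self-consistency equations. \citet{gel} combined such equations with a linear
model for a covariate with finite support, and \citet{sizelove} treated
linear regression with a proportional hazards model for the censored time.
\citet{tlg}, hereafter TLG, introduced the GELc estimator for generalized
linear models (GLMs). It alternates between an estimate $\Wn(\cdot;\theta)$
of $W$ for a given regression parameter $\theta$ and a maximization over
$\theta$. Their Theorems~3 and~4 assert consistency and asymptotic normality,
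assuming that $\Wn(\cdot;\theta)$ approaches the true distribution uniformly
in $\theta$.

The argument of TLG, the only one known to us, goes through the theory of
\citet{chen}. It uses an entropy bound, stochastic equicontinuity, a Gateaux
expansion in $W$ and an $o_p(n^{-1/4})$ rate for $\Wn$. It must also show
that a term linear in the error of $\Wn$ is $o_p(n^{-1/2})$. The last lemma
of their Appendix~A.5 justifies this by a bound on the quadratic remainder,
which does not control the linear term.

In this article, we replace these steps by an exact identity. If the limit of
$\Wn(\cdot;\theta)$ is the same for all $\theta$, it does not move when the
intercept is raised. However, raising the intercept shifts imputed covariate
mass in the same direction, on average, across any point inside an observed
interval. Hence no observed endpoint can lie inside another interval, and the
estimated masses drop out of the score. What remains is a finite-dimensional
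problem, which we settle by the classical arguments of \citet{wald} and
\citet{cramer}. The idea of looking at how the limit of a profiled nuisance
estimator depends on $\theta$ comes from \citet{severini} and \citet{newey},
and the monotonicity is the monotone likelihood ratio property
\citep{karlin}. Our contribution is to combine the two to obtain the
identity. Everything needed from these sources is proved below.

Sections~\ref{s:model} and~\ref{s:gelc} set out the model and the estimator.
Section~\ref{s:turnbull} states the identity, and Section~\ref{s:asym} states
the asymptotic results and compares their hypotheses with those of TLG.
Section~\ref{s:example} gives the example and Section~\ref{s:disc} concludes.
The proofs are in Appendix~A.

\section{Notation and model specification}\label{s:model}

Let $Y$ be the response, $X$ a vector of fully observed covariates and $Z$
the censored covariate, whose true distribution $W_0$ has support
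$\Omega\subseteq\mathbb R$. We use the same symbol for a distribution and its
distribution function. Put $\theta=(\alpha,\beta,\gamma,\phi)$ and
$\eta_\theta(x,z)=\alpha+\beta'x+\gamma z$. The GLM density, with respect to
a measure $\nu$, is
\[
 f_\theta(y\mid x,z)=h(y;\phi)\exp\big[\{y\psi(\eta)-k(\psi(\eta))\}/\phi\big],
 \qquad \eta=\eta_\theta(x,z).
\]
Its mean is $\mu(\eta)$ and its variance is $\phi V(\mu)>0$. If the
dispersion $\phi$ is known, it is left out of $\theta$. The parameter space
is $\Theta$ and the true value is $\theta_0$.

The GLM is regular in the usual sense, which TLG also rely on for the score
and information identities. That is, the density is positive and twice
continuously differentiable in $(\eta,\phi)$. It and its first two
derivatives are locally dominated by functions integrable against
$(1+y^2)\,\nu(dy)$, and $\psi'\neq0$. Changing the signs of the coefficients
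if necessary, we take $\psi'>0$, so that $\mu'=V\psi'>0$.

We observe $O=(Y,X,A)$, where $A=\lfloor Z_L,Z_R\rfloor$ is an interval
containing $Z$. It is determined by its endpoints, under any fixed convention
about which of them it includes. An exact observation is $A=\{Z\}$. The next
three assumptions are those of TLG, in the form used in their Appendix~A.1.

\begin{assumption}\label{A1}
Given $(X,Z,A)$, the response has density $f_{\theta_0}(\cdot\mid X,Z)$.
\end{assumption}

\begin{assumption}\label{A2}
Censoring is noninformative: $\Pr(A\in da\mid X=x,Z=z)$ is the same for all
$z\in a$.
\end{assumption}

\begin{assumption}\label{A3}
$X$ and $Z$ are independent.
\end{assumption}

Write $W^a$ for $W$ conditioned on $a$, with $W^{\{z\}}$ the unit mass at
$z$. By Assumptions~\ref{A2} and~\ref{A3}, the law of $Z$ given $(X,A)$ is
$W_0^A$; see \citet{oller} for the equivalent forms of noninformativeness.
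For $o=(y,x,a)$, define
\[
 p_{\theta,W}(o)=\int f_\theta(y\mid x,z)\,dW^a(z),\qquad
 \pi_{\theta,W}(B\mid o)=\frac{\int_B f_\theta(y\mid x,z)\,dW^a(z)}{p_{\theta,W}(o)}.
\]
Under $(\theta,W)$, these are the density of $Y$ given $(X,A)$ and the law of
$Z$ given $O$. We omit the subscript $W$ when $W=W_0$. The likelihood
contribution of $o$ is $W(a)\,p_{\theta,W}(o)$. Its first factor is free of
$\theta$, so the score is
\[
 S(\theta,W;o)=\partial_\theta\log p_{\theta,W}(o).
\]
In particular, the score depends on $W$ only through $W^a$.

\section{The GELc estimator}\label{s:gelc}

Let $O_1,\dots,O_n$ be independent copies of $O$, and let $\Pn$ denote the
sample average. Each $A_i$ \emph{cuts} two half-lines: the set of points to
the right of $A_i$, and the union of that set with $A_i$. These half-lines
divide $\Omega$ into cells $I_1,\dots,I_m$, called the augmented Turnbull
intervals.

As in properties (i) and (ii) of Section~3 of TLG, each observed interval is
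a union of cells and hence a subset of $\Omega$. Observed intervals are also
bounded, since the estimator averages the density over the length of each
cell they contain. For a finite support, Appendix~A.4 of TLG reads intervals
as sets of consecutive support points. We allow this as well, and ``uniform''
then refers to those points.

\begin{assumption}\label{A4}
The estimate $\Wn(\cdot;\theta)$ spreads the mass of each cell uniformly over
that cell.
\end{assumption}

For given $\theta$, the estimate $\Wn=\Wn(\cdot;\theta)$ gives every $A_i$
positive mass and solves the self-consistency equations
\begin{equation}\label{eq:sc}
 \Wn(I_j)=\Pn\,\pi_{\theta,\Wn}(I_j\mid\cdot),\qquad j=1,\dots,m.
\end{equation}
Algorithm~1 of TLG alternates \eqref{eq:sc} with maximization of the
likelihood over $\Theta$. Its output therefore satisfies
\begin{equation}\label{eq:gelc}
 \hat\theta_n\in\arg\max_{\theta\in\Theta}\ \Pn\log p_{\theta,\widetilde W_n},
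 \qquad \widetilde W_n=\Wn(\cdot;\bar\theta_n),
\end{equation}
where $\bar\theta_n\in\Theta$ is the preceding iterate, equal to
$\hat\theta_n$ at convergence. Our results hold for any data-dependent
$\bar\theta_n$.

\section{The augmented Turnbull estimator under uniform convergence}
\label{s:turnbull}

The asymptotic theory of TLG assumes that
\[
 \delta_n=\sup_{\theta\in\Theta}\,\sup_{z\in\Omega}\,|\Wn(z;\theta)-W_0(z)|
\]
tends to zero in probability. This has the following consequence.

\begin{theorem}\label{t:exact}
Suppose that $\theta_0$ is interior to $\Theta$, that
$\E\sup_{\theta\in\Theta}\|S(\theta,W_0;O)\|<\infty$, and that
$\delta_n\xrightarrow{p}0$. Then, almost surely, any two observed intervals
are equal or disjoint, each $W_0^{A_i}$ is uniform, and
\begin{equation}\label{eq:exact}
 p_{\theta,\widetilde W_n}(O_i)=p_\theta(O_i)
 \qquad\text{for all $\theta$, all $n$ and all $i\le n$.}
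\end{equation}
\end{theorem}

Thus $\hat\theta_n$ is exactly the maximum likelihood estimator of the model
in which $W_0$ is known. The proof is in Appendix~\ref{app:exact}.

Conversely, suppose that observed intervals are equal or disjoint and that
$W_0$ is uniform on each. Then \eqref{eq:sc} gives
$\Wn(\cdot;\theta)=n^{-1}\sum_iW_0^{A_i}$ for every $\theta$. This is the
conditional expectation, given the intervals, of the empirical distribution
of $Z_1,\dots,Z_n$. Jensen's inequality and the Glivenko--Cantelli theorem
give $\E\delta_n\to0$. The hypothesis is therefore met, for instance, by a
covariate with a fixed detection limit below which it is uniformly
distributed.

\section{Asymptotic properties of the GELc estimator}\label{s:asym}

Let $\mathcal W$ be a class of distributions that contains $W_0$ and, with
probability tending to one, the estimates $\Wn(\cdot;\theta)$.

\begin{theorem}\label{t:cons}
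The following conditions imply $\hat\theta_n\xrightarrow{p}\theta_0$.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item\label{C1} The sample is i.i.d.\ from the model of
Section~\ref{s:model}, with $\theta_0$ in the compact set $\Theta$.
\item\label{C2} For some $n$, with positive probability, the matrix with rows
$(1,X_i',s_i)$, $i\le n$, has full column rank for every choice of real
numbers $s_i\in\lfloor Z_{L,i},Z_{R,i}\rfloor$.
\item\label{C3} $\delta_n\xrightarrow{p}0$.
\item\label{C4} The score $S(\theta_0,W_0;O)$ has an expectation, and there
are $s\in(0,1]$ and an integrable $b(O)$ such that
\[
 \|S(\theta_1,W_1;o)-S(\theta_2,W_2;o)\|
 \le b(o)\big\{\|\theta_1-\theta_2\|^s+\|W_1-W_2\|_\infty^s\big\}
\]
for $W_1,W_2\in\mathcal W$ and $\theta_1,\theta_2$ in the convex hull of
$\Theta$.
\end{enumerate}
\end{theorem}

Conditions \ref{C1} and \ref{C3} are as in TLG. Condition \ref{C2} is the
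design condition of their Appendix~A.5, in which the $s_i$ are arbitrary
points of the intervals. Full rank at the true $Z_i$ alone would not suffice:
if $Z$ is uniform on $[0,1]$ and always reported as $[0,1]$, a binary
response cannot identify both $\alpha$ and $\gamma$. Condition \ref{C4} is
their H\"older condition, together with the existence of their population
estimating function. They state the inequality with a square-integrable
envelope and no restriction on $\theta_1,\theta_2$, and $s$ may be taken as
the smallest of their exponents.

\begin{theorem}\label{t:norm}
Assume \ref{C1}--\ref{C4} and the following.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item\label{R1} $\theta_0$ is interior to $\Theta$.
\item\label{R2} The derivative
$\dot S(\theta;o)=\partial_\theta S(\theta,W_0;o)$ satisfies
$\E\sup_{\theta\in U}\|\dot S(\theta;O)\|<\infty$ for some neighborhood $U$
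of $\theta_0$.
\end{enumerate}
Then $\mathcal I=\E[S(\theta_0,W_0;O)S(\theta_0,W_0;O)']$ is finite and
positive definite, and
\[
 \sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\mathcal I^{-1}).
\]
\end{theorem}

This is Theorem~4 of TLG with fewer hypotheses. Conditions \ref{R1} and
\ref{R2} are contained in $(\tilde{\rm R}1)$ and $(\tilde{\rm R}2)$ of their
Appendix~A.5, and their proof of Theorem~4 uses both. We do not use their
entropy bound, their differentiability conditions in $W$, or the rate
$\delta_n=o_p(n^{-1/4})$. Nor do we require the Hessian of
$\log f_\theta(y\mid x,z)$ to have full rank. That requirement cannot be met
literally, since a single observation involves the regression coefficients
only through $\eta$. Theorems~\ref{t:cons} and~\ref{t:norm} are proved in
Appendix~\ref{app:asym}.

\section{Illustrative example}\label{s:example}

Our proof uses \ref{C3} at parameter values other than $\theta_0$. This is
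not an artifact of the method: convergence of the fitted distribution alone,
even at rate $n^{-1/2}$, does not give the conclusion of
Theorem~\ref{t:norm}.

Let $Z$ be uniform on $\Omega=\{0,1\}$. Take the logistic model without $X$,
with $\Pr(Y=1\mid Z=0)=1/4$ and $\Pr(Y=1\mid Z=1)=3/4$, and let $\Theta$ be a
closed ball around $\theta_0$. An independent fair coin decides whether
$A=\{Z\}$ or $A=\Omega$. With $\mathcal W=\{W:1/5\le W(\{1\})\le4/5\}$, all
conditions of Theorem~\ref{t:norm} other than \ref{C3} hold.

The joint maximum likelihood estimator of $(\theta,W)$ is a fixed point of
the GELc algorithm. The model is saturated, and its likelihood factors, in
the manner of \citet{rubin}, into binomial likelihoods for $r=\Pr(Y=1)$ and
$q_y=\Pr(Z=0\mid Y=y)$. The true values are $(r,q_1,q_0)=(1/2,1/4,3/4)$.
With probability tending to one, their estimates are sample proportions based
on $n$, about $n/4$ and about $n/4$ observations. These proportions are
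asymptotically independent. The fitted $W$ is a smooth function of them, so
it converges at rate $n^{-1/2}$. Since
$\alpha=\operatorname{logit}r+\log q_1-\log q_0$, the delta method gives
\[
 \sqrt n\,(\hat\alpha_n-\alpha_0)\xrightarrow{d}N(0,\sigma^2),\qquad
 \sigma^2=4+12+\frac43=\frac{364}{21}.
\]
On the other hand, adding the information from exact and censored
observations,
\[
 \mathcal I=\frac{3}{32}\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}
 +\frac{9}{128}\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix}
 =\frac1{512}\begin{pmatrix}84&42\\42&33\end{pmatrix},
 \qquad(\mathcal I^{-1})_{11}=\frac{352}{21}.
\]
So $\mathcal I^{-1}$ understates the variance.

Here only three intervals can occur, and both support points are eventually
observed exactly. These are the conditions that Theorem~2 of TLG offers as
sufficient for \ref{C3}. As the intervals overlap, Theorem~\ref{t:exact}
shows that \ref{C3} fails, so those conditions are not sufficient.

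\section{Discussion}\label{s:disc}

Under the hypotheses of TLG, the asymptotic theory of GELc reduces to that of
a parametric model, because the estimated masses cancel from the score. The
same fact shows that uniform convergence in $\theta$ is a strong hypothesis.
It allows exact observations and grouping into fixed classes on which $W_0$
is uniform. It excludes the overlapping intervals produced by individual
visit schedules.

The proof of Theorem~\ref{t:cons} is not subject to this limitation, since it
uses \ref{C3} only through
$\|\widetilde W_n-W_0\|_\infty\xrightarrow{p}0$. For standard errors under
overlap, the example shows that the estimation of $W$ has to be taken into
account. The curvature of the profile likelihood \citep{murphy} is the
natural candidate, but we have not established its validity for GELc.

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{subsection}{0}
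\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Theorem~\ref{t:exact}}\label{app:exact}

\textbf{Step 1: the limit of the self-consistency equations.}
Fix $\theta\in\Theta$, and let $H$ be either half-line cut by $A_1$. For
every $n$, the set $H\cap\Omega$ is a union of cells, so \eqref{eq:sc} gives
$\Wn(H)=\Pn\pi_{\theta,\Wn}(H\mid\cdot)$. The left side tends to $W_0(H)$ in
probability.

If $a$ is not a single point, $\pi_{\theta,W}(H\mid o)$ is the ratio of
$\int_{a\cap H}f_\theta\,dW$ to $\int_af_\theta\,dW$. Integration by parts
shows that each integral differs from its value at $W_0$ by at most
$K(o)\|W-W_0\|_\infty$, where $K(o)<\infty$ is twice the supremum plus the
total variation of $z\mapsto f_\theta(y\mid x,z)$ on $a$. Hence
\[
 |\pi_{\theta,\Wn}(H\mid o)-\pi_\theta(H\mid o)|\le\min\{1,c(o)\delta_n\},
 \qquad c(o)=\frac{2K(o)}{\int_af_\theta\,dW_0}.
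\]
For an exact observation this holds with $c(o)=0$. The sample average of the
bound is $o_p(1)$, because $\E\min\{1,c(O)\delta\}\to0$ as $\delta\to0$.
The law of large numbers, applied conditionally on $O_1$, now shows that for
almost every value of $H$,
\begin{equation}\label{eq:limit}
 \E\,\pi_\theta(H\mid O)=W_0(H).
\end{equation}
Here $O$ is independent of $O_1$ and $H$ is held fixed. The left side is
continuous in $\theta$, so one null set serves for all $\theta\in\Theta$.

\textbf{Step 2: $H$ splits no interval.}
Fix a half-line $H$ satisfying \eqref{eq:limit} for all $\theta$, and let $t$
be its endpoint. Say that $H$ \emph{splits} $a$ if $0<W_0^a(H)<1$. We show
that $H$ splits $A$ with probability zero.

For a small fixed $\varepsilon>0$ and $\gamma$ near $\gamma_0$, the points
\[
 \theta^-=(\alpha_0,\beta_0,\gamma,\phi_0),\qquad
 \theta^+=(\alpha_0+\varepsilon,\beta_0,\gamma,\phi_0)
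\]
lie in $\Theta$. Given $(x,a)$, put $u(y)=\pi_{\theta^+}(H\mid y,x,a)$. Since
$\int u\,p_{\theta^+}\,d\nu=W_0^a(H)$ and $\E W_0^A(H)=W_0(H)$, equation
\eqref{eq:limit} says that
\begin{equation}\label{eq:zero}
 \E\,\Delta_\gamma(X,A)=0,\qquad\text{where}\quad
 \Delta_\gamma(x,a)=\int u\,(p_{\theta^+}-p_{\theta_0})\,d\nu .
\end{equation}
We claim that
\begin{equation}\label{eq:sign}
 \gamma\int u\,(p_{\theta^+}-p_{\theta^-})\,d\nu\ge0,
 \qquad\text{strictly if $\gamma\ne0$ and $H$ splits $a$.}
\end{equation}
If $\gamma=0$ or $a$ is not split, $u$ is constant and the integral vanishes.
Otherwise write $\psi_z=\psi(\eta_{\theta^+}(x,z))$, so that
\[
 \frac{u(y)}{1-u(y)}=
 \frac{\int_{H}\exp[\{y(\psi_z-\psi_t)-k(\psi_z)\}/\phi_0]\,dW_0^a(z)}
      {\int_{H^c}\exp[\{y(\psi_z-\psi_t)-k(\psi_z)\}/\phi_0]\,dW_0^a(z)}.
\]
For $\gamma>0$, the numerator is nondecreasing in $y$ and the denominator is
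nonincreasing. The one whose domain omits $t$ is strictly monotone, so $u$ is
strictly increasing. With $u$ held fixed, the mean of $u(Y)$ under the GLM
density has derivative $\psi'(\eta)\Cov(u(Y),Y)/\phi_0>0$ in $\eta$. Raising
the intercept thus raises this mean for every $z$, and averaging over $W_0^a$
gives \eqref{eq:sign}. For $\gamma<0$, $u$ is strictly decreasing and the
integral is negative. This proves the claim.

If $\gamma_0\neq0$, take $\gamma=\gamma_0$. Then $\theta^-=\theta_0$, and
\eqref{eq:zero} and \eqref{eq:sign} show that $A$ is almost surely not split.

If $\gamma_0=0$, we divide by $\gamma$ and let $\gamma\downarrow0$. Put
$\bar S(o)=\sup_{\theta\in\Theta}\|S(\theta,W_0;o)\|$. By \eqref{eq:sign},
$0\le u\le1$ and the inequality $1-r\le|\log r|$,
\[
 \frac{\Delta_\gamma(x,a)}{\gamma}
 \ge\frac1\gamma\int u\,(p_{\theta^-}-p_{\theta_0})\,d\nu
 \ge-\frac1\gamma\int\Big|\log\frac{p_{\theta^-}}{p_{\theta_0}}\Big|\,
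   p_{\theta_0}\,d\nu
 \ge-\E[\bar S(O)\mid x,a],
\]
which is an integrable lower bound. Next,
$\Delta_\gamma=\int\{W_0^a(H)-u\}\,p_{\theta_0}\,d\nu$ vanishes at
$\gamma=0$. The derivative $\partial_\gamma u$ is the covariance, under
$\pi_{\theta^+}(\cdot\mid o)$, of $\mathbf 1_H(z)$ and
$\partial_\gamma\log f_{\theta^+}=z\psi'(\eta)\{y-\mu(\eta)\}/\phi_0$. As $a$
is bounded, this derivative is $O(1+|y|)$ uniformly for small $\gamma$, so we
may differentiate under the integral. With $\eta_0=\alpha_0+\beta_0'x$,
\[
 \frac{\Delta_\gamma(x,a)}{\gamma}\longrightarrow
 \frac{\psi'(\eta_0+\varepsilon)\{\mu(\eta_0+\varepsilon)-\mu(\eta_0)\}}{\phi_0}\,
 \Cov_{W_0^a}\big(\mathbf 1_H(Z),Z\big).
\]
This limit is nonnegative, and it is positive when $H$ splits $a$. By Fatou's
lemma and \eqref{eq:zero}, its expectation is at most zero. Again $A$ is
almost surely not split.

\textbf{Step 3: intervals are equal or disjoint.}
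By Step~2 and symmetry, almost surely neither of $A,A_1$ is split by a
half-line cut by the other. For a finite support this already makes them
equal or disjoint, since every point has positive mass.

For real intervals in $\Omega$, every open subinterval has positive mass, so
neither of $A,A_1$ has an endpoint in the interior of the other. Thus $A=A_1$
whenever $A$ meets the interior of $A_1$. Consequently
$\Pr(A=a\mid Z\in\interior a)=1$ for almost every nondegenerate value $a$ of
$A_1$. By Assumptions~\ref{A2} and~\ref{A3}, $\Pr(A=a\mid Z=z)=1$ for every
$z\in a$. Two different intervals with this property have no point in common,
and an exact observation falls in such an interval with probability zero.

\textbf{Step 4: cancellation.}
Since observed intervals are equal or disjoint, each $A_i$ is a single cell
for all $n\ge i$. By Assumption~\ref{A4}, $\Wn(\cdot;\theta)^{A_i}$ is the
uniform law on $A_i$, whatever $n$ and $\theta$ are. It also converges to
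$W_0^{A_i}$, because $\delta_n\xrightarrow{p}0$ and either $W_0(A_i)>0$ or
$A_i$ is a point. Hence $\Wn(\cdot;\theta)^{A_i}=W_0^{A_i}$ for all $\theta$
and $n\ge i$, which gives \eqref{eq:exact}.\qed

\subsection{Asymptotic properties of the GELc estimator}\label{app:asym}

Write $S_0=S(\theta_0,W_0;\cdot)$. One argument gives both identifiability
and nonsingularity of the information.

\begin{lemma}\label{l:id}
Assume \ref{C2}. If $p_{\theta_0+v}(O)=p_{\theta_0}(O)$ almost surely, or if
$v'S_0(O)=0$ almost surely, then $v=0$.
\end{lemma}

\begin{proof}
The first two moments of $p_\theta(\cdot,x,a)$ are
\[
 \int\mu(\eta_\theta)\,dW_0^a\qquad\text{and}\qquad
 \int\{\mu(\eta_\theta)^2+\phi V(\mu(\eta_\theta))\}\,dW_0^a .
\]
For almost every $(x,a)$, their increments from $\theta_0$ to $\theta_0+v$
vanish in the first case. In the second case, their derivatives at $\theta_0$
in the direction $v$ vanish. For the first moment, the integrand of either
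quantity has the sign of $\eta_v(x,z)=v_\alpha+v_\beta'x+v_\gamma z$, since
$\mu'>0$. So $\eta_v(x,\cdot)$ has a zero in the interval. Choosing such a
zero $s_i$ for each observation, \ref{C2} gives
$(v_\alpha,v_\beta,v_\gamma)=0$. The second moment is affine in $\phi$ with
positive slope, so $v_\phi=0$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
Let $G(\theta)=\E S(\theta,W_0;O)$, and let $T$ be a finite $\delta$-net of
the convex hull of $\Theta$. By \ref{C4}, with probability tending to one,
every $\theta$ in this hull satisfies
\[
 \|\Pn S(\theta,\widetilde W_n)-G(\theta)\|
 \le\max_{\tau\in T}\|\Pn S(\tau,W_0)-G(\tau)\|
 +(\Pn b+\E b)(\delta^s+\delta_n^s).
\]
As $\delta$ is arbitrary, the law of large numbers and \ref{C3} show that the
left side is $o_p(1)$ uniformly in $\theta$. Integrating along the segment
from $\theta_0$ to $\theta$ yields
\[
 \sup_{\theta\in\Theta}\bigg|\Pn\log
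 \frac{p_{\theta,\widetilde W_n}}{p_{\theta_0,\widetilde W_n}}-M(\theta)\bigg|
 \xrightarrow{p}0,\qquad
 M(\theta)=\E\log\frac{p_\theta(O)}{p_{\theta_0}(O)} .
\]
By \eqref{eq:gelc}, $M(\hat\theta_n)\ge-o_p(1)$. The function $M$ is
continuous, and it is negative for $\theta\neq\theta_0$ by Jensen's
inequality and Lemma~\ref{l:id}. By compactness, it is bounded away from zero
outside any neighborhood of $\theta_0$. Hence
$\hat\theta_n\xrightarrow{p}\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:norm}]
For fixed $(x,a)$, we may differentiate $\int p_\theta\,d\nu=1$ twice under
the integral, since $a$ is bounded. This gives
\[
 \E[S_0\mid X,A]=0,\qquad
 \E[S_0S_0'\mid X,A]=-\E[\dot S(\theta_0)\mid X,A].
\]
Thus $\E S_0=0$, and $\mathcal I=-\E\dot S(\theta_0)$ is finite by \ref{R2}.
It is positive definite by Lemma~\ref{l:id}.

Condition \ref{C4} makes $\sup_{\theta\in\Theta}\|S(\theta,W_0;O)\|$
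integrable, so Theorem~\ref{t:exact} applies and $\hat\theta_n$ maximizes
$\Pn\log p_\theta$. By Theorem~\ref{t:cons}, $\hat\theta_n$ lies in a small
ball around $\theta_0$ with probability tending to one, and then
\[
 0=\Pn S(\hat\theta_n,W_0)=\Pn S_0+J_n(\hat\theta_n-\theta_0),\qquad
 J_n=\int_0^1\Pn\dot S\big(\theta_0+\lambda(\hat\theta_n-\theta_0)\big)\,d\lambda .
\]
When $\|\hat\theta_n-\theta_0\|\le\delta$,
\[
 \|J_n-\Pn\dot S(\theta_0)\|\le
 \Pn\sup_{\|\theta-\theta_0\|\le\delta}\|\dot S(\theta)-\dot S(\theta_0)\| .
\]
The mean of the right side tends to zero with $\delta$, by \ref{R2} and
dominated convergence. So $J_n\xrightarrow{p}-\mathcal I$. The central limit
theorem gives $\sqrt n\,\Pn S_0\xrightarrow{d}N(0,\mathcal I)$, and therefore
\[
 \sqrt n\,(\hat\theta_n-\theta_0)=\mathcal I^{-1}\sqrt n\,\Pn S_0+o_p(1)
 \xrightarrow{d}N(0,\mathcal I^{-1}).\qedhere
\]
\end{proof}

\end{document}
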